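# A Criterion for Exact Scalar Duality at Almost Every Constraint Level for Preferences that need not be Transitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear scalar dual of Rubinov and Gasimov for weakly minimal points with respect to a strongly star-shaped cone in a Banach space. We characterize the cones and scalarizing directions for which a penalty of order $k$ is exact at all solutions, for every problem with a bounded objective and all constraint levels outside a set of zero $\sigma$-dimensional Hausdorff measure. No semicontinuity is assumed. For three criteria the critical order takes every value in $[0,1]$. Its reciprocal need not be an integer even for a finite union of polyhedral cones.

**Key words.** duality, exact penalization, non-transitive preferences, scalarization, vector optimization.

## 1. Introduction

A constrained vector problem is often treated in two steps: the preferences are scalarized, and then the constraint is penalized. Rubinov and Gasimov [11] carried out both steps for preferences generated by a strongly star-shaped cone $K$. Such preferences need not be transitive. A simple example is the majority rule, under which one alternative is preferred to another if it is at least as good in two criteria out of three.

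The main duality result of [11], Theorem 8.2, concerns a point $\bar x$ for which the objective is bounded from below and the perturbation function is lower semicontinuous at the origin. It says that $\bar x$ is a solution if and only if a scalar dual problem has a prescribed value. The semicontinuity has to be checked for each $\bar x$. Attainment of the dual value, that is, the existence of an exact penalty parameter, is not examined there.

At a prescribed level of the constraint these questions are well understood. The absence of a duality gap is equivalent to semicontinuity of the perturbation function [12], and exactness is equivalent to its calmness. See [1, 3, 10, 12] for scalar problems and [6, 7] for vector problems with convex cones. Some hypothesis is therefore unavoidable at a prescribed level. On the other hand, Clarke [2] proved that a scalar problem with finitely many inequality constraints is calm for almost all right-hand sides near which its value is finite. This is the closest predecessor of our results. It does not apply directly to a vector problem, where each of a continuum of solutions has its own scalarization and its own exceptional levels.

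In this paper we determine when the exceptional levels of all solutions together form a small set. With a cone $K$ and a scalarizing direction $u$ we associate numbers $V_\alpha(K,u)\in[0,+\infty]$, defined by finite configurations of points. Our main result is Theorem 7.1. For $0<\sigma\le1$, it states that $V_{\sigma/k}(K,u)<+\infty$ if and only if the following holds: for every problem with a bounded objective, at every level outside a set of zero $\sigma$-dimensional measure, a penalty of order $k$ has one parameter that is exact for all solutions. The theorem covers every cone of the class considered in [11]. If $V_{1/k}(K,u)=+\infty$, exactness fails at every level of an interval for some problem with compact continuous data.

The critical order is thus the reciprocal of $\operatorname{ind}(K,u)=\inf\{\alpha:V_\alpha(K,u)<+\infty\}$. For a convex cone this index is just the codimension of $K\cap(-K)$. Without transitivity the picture is different.

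* For a rule defined by winning coalitions of criteria, the index is the size of the largest minimal coalition.
* In $\mathbb R^3$ the index takes every value in $[1,+\infty]$. For cones lying, apart from the origin, in an open half-space, its range is exactly $[3,+\infty]$.
* For small polyhedral enlargements of the majority cone, the index lies strictly between 1 and 2. It tends to the exponent in a combinatorial problem of Loh [8].

Section 2 recalls the scalarizing functions and the penalties. The numbers $V_\alpha$ are introduced in Section 3 and estimated for particular cones in Section 4. Section 5 deals with a fixed level. In Section 6 we remove the semicontinuity assumption at all but countably many levels, for uniformly continuous scalarizations on separable spaces and for bounded objectives in finite dimensions. The main theorem is proved in Section 7.

## 2. Preliminaries

Let $Y$ be a Banach space and $K\subset Y$ a closed conic set. We write $y\le_K z$ if $z-y\in K$. Following [11], let $U(K)$ consist of those $u\in\operatorname{int}K$ for which each ray issuing from $u$ meets the boundary of $K$ at most once and no line parallel to $u$ lies in $K$. The class of all $K$ with $U(K)\ne\emptyset$ is denoted by $\mathcal K(Y)$. For $u\in U(K)$ put
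$$p(y)=p_{u,K}(y)=\inf\{\lambda\in\mathbb R:\lambda u-y\in K\}$$
(compare [4]). We use the following facts from [11, Sections 2–4 and 6].

**(P1)** The function $p$ is finite, continuous and positively homogeneous, and $p(y+\lambda u)=p(y)+\lambda$ for all $y$ and $\lambda$. Moreover, $-K=\{p\le0\}$ and $-\operatorname{int}K=\{p<0\}$.

**(P2)** Every continuous positively homogeneous $p$ with $p(y+\lambda u)=p(y)+\lambda$ equals $p_{u,K}$, where $K=-\{p\le0\}\in\mathcal K(Y)$ and $u\in U(K)$.

**(P3)** If $K$ is a finite union of sets $K_l\in\mathcal K(Y)$ and $u\in\bigcap_lU(K_l)$, then $u\in U(K)$ and $p_{u,K}=\min_lp_{u,K_l}$. For a closed convex cone $K\neq Y$ we have $U(K)=\operatorname{int}K$, and $p_{u,K}$ is sublinear and Lipschitz.

By (P1), the number $B=\sup_{\|y\|\le2}|p(y)|$ is finite.

Let $\mathcal H$ be the class of increasing positively homogeneous functions $h:\mathbb R^2_+\to\mathbb R$ such that $h(1,0)=1$ and $h(1,s)\to+\infty$ as $s\to+\infty$. We say that $h\in\mathcal H$ has *order* $k>0$ if there are $c_1,c_2>0$ with
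$$c_1s^k\le h(1,s)-1\le c_2s^k,\qquad 0\le s\le1. \tag{2.1}$$
The standard example is $h(a,b)=(a^k+b^k)^{1/k}$. For $k=1$ it gives the classical penalty.

For $E\subset\mathbb R$ and $0<\sigma\le1$, let $\operatorname{mes}_\sigma E$ be the $\sigma$-dimensional Hausdorff measure. Let $\operatorname{cont}_\sigma E$ be the infimum of $\sum|J_i|^\sigma$ over countable covers of $E$ by intervals $J_i$. These two quantities vanish on the same sets.

We also need the covering lemma [9, Theorem 2.1]. A family of nondegenerate closed intervals of bounded length has a countable disjoint subfamily such that the concentric intervals five times as long cover the whole family.

## 3. Chains and their Properties

Fix $K\in\mathcal K(Y)$ and $u\in U(K)$.

DEFINITION 3.1. A finite sequence of pairs $(y^i,z^i)\in Y\times Y$ is a *chain* if
$$p(y^i-y^j)\ge0,\qquad p(z^i-y^j)\ge0\qquad(i<j). \tag{3.1}$$
Its *gains* are the numbers $r_i=\max(-p(z^i-y^i),0)$. The chain is *strict* if all gains are positive and all inequalities (3.1) are strict. For $\alpha>0$ put
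$$V_\alpha=V_\alpha(K,u)=\sup\sum_ir_i^\alpha,$$
where the supremum is taken over all chains whose points lie in the closed unit ball. The *index* is $\operatorname{ind}(K,u)=\inf\{\alpha:V_\alpha<+\infty\}$, with $\inf\emptyset=+\infty$.

One may regard $y^i$ as an incumbent and $z^i$ as a challenger that beats it by $r_i$. Condition (3.1) says that no incumbent is beaten by a point that appeared earlier.

A subsequence of a chain is a chain. By homogeneity, a chain in the ball of radius $R$ about the origin satisfies
$$\sum_i r_i^\alpha\le R^\alpha V_\alpha . \tag{3.2}$$
In particular, finiteness of $V_\alpha$ is not affected by passing to an equivalent norm.

PROPOSITION 3.1.

1. *We have $\operatorname{ind}(K,u)\ge1$, and $V_\alpha<+\infty$ for all $\alpha>\operatorname{ind}(K,u)$.*
2. *Suppose that, for $0<r\le 1$, every chain in the unit ball with all gains at least $r$ has at most $Cr^{-\gamma}$ terms. Then $\operatorname{ind}(K,u)\le\gamma$.*
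3. *If $V_\alpha=+\infty$, then $\sum r_i^\alpha$ is unbounded on strict chains in the unit ball.*

*Proof.* (1) The pairs $y^i=-iu/N$, $z^i=y^i-u/N$, $i=1,\dots,N$, form a chain in the ball of radius $2\|u\|$, with gains $1/N$. By (3.2), $V_\alpha=+\infty$ for $\alpha<1$. The second assertion holds because gains in the unit ball do not exceed $B$.

(2) Group the terms according to the dyadic size of their gains. For $\alpha>\gamma$ the contributions of the groups are bounded by a convergent geometric series.

(3) Delete the terms with zero gain, and subtract $i\varepsilon u$ from both $y^i$ and $z^i$. The gains do not change, and the left-hand sides of (3.1) increase by $(j-i)\varepsilon$. For small $\varepsilon>0$, division by 2 returns the chain to the unit ball. ∎

We now give two upper estimates and one lower estimate.

PROPOSITION 3.2. *Let $K$ be a finite union of sets $K_l\in\mathcal K(Y)$ with $u\in\bigcap_l U(K_l)$. Assume that each $p_l=p_{u,K_l}$ is Lipschitz, and that $K_l+N_l=K_l$ for a closed subspace $N_l$ of codimension at most $m<\infty$. Then for each $R>0$ the sums $\sum_i\min(r_i,R)^m$ are uniformly bounded over all chains with $\|y^i\|\le R$ and arbitrary $z^i$. In particular, $V_m<+\infty$.*

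*Proof.* Fix $l$. By (P3), it suffices to consider the terms with $p_l(z^i-y^i)=-r_i<0$. The function $p_l$ is constant on the cosets of $N_l$, so it is Lipschitz on $Y/N_l$, with some constant $\Lambda$.

Put $\rho_i=\min(r_i,R)$, and let $a^i\in Y/N_l$ be the class of $y^i-\rho_iu/2$. For $i<j$,
$$0\le p_l(z^i-y^j)\le-\rho_i+\tfrac12(\rho_i-\rho_j)+\Lambda\|a^i-a^j\|.$$
Hence the open balls with centres $a^i$ and radii $\rho_i/(2\Lambda)$ are disjoint. They lie in a fixed ball of a space of dimension at most $m$, and $\rho_i\le R$. Comparison of volumes gives the bound. The choice $R=\max(1,B)$ yields $V_m<+\infty$. ∎

PROPOSITION 3.3. *Let $p$ be Hölder continuous with exponent $\eta\in(0,1]$ on the ball of radius 2. Assume that there is $\ell\in Y^*$ such that $\|y\|\le\ell(y)$ whenever $p(y)\ge0$. Then $V_{1/\eta}<+\infty$.*

*Proof.* For a chain of length $N$ in the unit ball,
$$\sum_{i<N}\|y^i-y^{i+1}\|\le\ell(y^1-y^N)\le2\|\ell\|.$$
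If $i<N$ and $r_i>0$, then $r_i\le p(z^i-y^{i+1})-p(z^i-y^i)\le C\|y^i-y^{i+1}\|^\eta$. Finally, $r_N\le B$. ∎

PROPOSITION 3.4. *Let $E$ be an $m$-dimensional subspace that meets $\operatorname{int}K$. Assume that some linear function $\ell$ on $E$ satisfies $\|y\|\le\ell(y)$ on $E\cap\operatorname{int}K$. Then $\operatorname{ind}(K,u)\ge m$.*

*Proof.* Take $w\in E\cap\operatorname{int}K$ with $\ell(w)\le1/4$, and let $0<\delta\le1$. The unit ball of $E$ contains at least $\delta^{-m}$ points $y^i$ with mutual distances at least $\delta$. Number them so that $\ell(y^i)$ is nonincreasing, and put $z^i=y^i-\delta w$. For $i<j$,
$$\ell(y^j-y^i)\le0<\|y^j-y^i\|,\qquad \ell(y^j-z^i)\le\delta/4<\|y^j-z^i\|.$$
So neither difference belongs to $\operatorname{int}K$, which is (3.1). All gains equal $\delta|p(-w)|>0$. Letting $\delta\to0$ in (3.2), we get $V_\alpha=+\infty$ for $\alpha<m$. ∎

Call $K\in\mathcal K(\mathbb R^n)$ *acute* if $K\setminus\{0\}$ lies in an open half-space bounded by a hyperplane through the origin. The strict preference then has no cycles. By compactness of the unit sphere, Proposition 3.4 applies with $E=\mathbb R^n$. Thus an acute cone has index at least $n$.

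## 4. Examples

EXAMPLE 4.1. Let $K$ be convex, and let $m\le+\infty$ be the codimension of $K\cap(-K)$. For each finite $m'\le m$ there is an $m'$-dimensional subspace $E\ni u$ for which $K\cap E$ is pointed. Propositions 3.2 and 3.4 give $\operatorname{ind}(K,u)=m$.

EXAMPLE 4.2. Let $\mathcal W$ be a nonempty family of nonempty subsets of $\{1,\dots,n\}$, none of which contains another. These are the minimal winning coalitions. Put $u=(1,\dots,1)$ and
$$K=\bigcup_{S\in\mathcal W}\{y\in\mathbb R^n:y_i\ge0\text{ for all }i\in S\},\qquad m=\max_{S\in\mathcal W}|S|.$$
Proposition 3.2 gives $V_m<+\infty$. A vector vanishing outside $S\in\mathcal W$ lies in $\operatorname{int}K$ exactly when it is positive on $S$. Hence Proposition 3.4 gives $\operatorname{ind}(K,u)=m$, whatever the number $n$ of criteria.

EXAMPLE 4.3. Let $Y=Y_0\times\mathbb R$ with an arbitrary Banach space $Y_0$. Put $u=(0,1)$ and $p(y,\lambda)=\lambda-\|y\|$. By Proposition 3.3, the corresponding cone has $V_1<+\infty$. In contrast, a pointed convex cone in an infinite-dimensional space has infinite index.

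We now show that for nonconvex cones the index is not governed by the dimension.

THEOREM 4.1. *Let $u=(0,0,1)$ and $1\le\gamma<+\infty$. There are $K,K'\in\mathcal K(\mathbb R^3)$ of index $\gamma$ such that $V_\gamma(K,u)<+\infty$ and $V_\gamma(K',u)=+\infty$.*

*Proof.* We use the $\ell_1$ norm. Let $\chi:[0,1]\to[0,1]$ be continuous and increasing, with $\chi(0)=0$. Put $a(y)=|y_1|+|y_2|$ and $\theta(y)=|y_2|/a(y)$, with $\theta(y)=0$ if $a(y)=0$. By (P2), the function
$$p(y)=y_3-2a(y)+a(y)\chi(\theta(y))$$
defines a cone in $\mathcal K(\mathbb R^3)$. If $p(y)\ge0$, then $\|y\|\le2y_3$.

Suppose that $\chi$ is $\eta$-Hölder. Take two points $y,y'$, with corresponding values $a,\theta$ and $a',\theta'$. Since $a'|\theta-\theta'|\le|a\theta-a'\theta'|+|a-a'|\le2\|y-y'\|$, we have
$$|a\chi(\theta)-a'\chi(\theta')|\le\|y-y'\|+C(a')^{1-\eta}(2\|y-y'\|)^\eta .$$
So $p$ is $\eta$-Hölder on bounded sets, and Proposition 3.3 gives $V_{1/\eta}<+\infty$.

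For a lower estimate take $b=(1,0,2)$ and $e=(0,1,2)$. Then $p(b)=0$, $p(e)\ge0$, and
$$p(b+\tau e)=(1+\tau)\chi\big(\tau/(1+\tau)\big)\ge\chi(\tau/2),\qquad0\le\tau\le1.$$
Put $r=\chi(1/(2N))$. The pairs $y^i=-ie/N$, $z^i=y^i+b-ru$, $i=1,\dots,N$, form a chain in the ball of radius 7, with gains $r$. Hence $V_\alpha\ge7^{-\alpha}N\chi(1/(2N))^\alpha$ for all $N$.

For $K$ take $\chi(\theta)=\theta^{1/\gamma}$. For $K'$ take $\chi(\theta)=\theta^{1/\gamma}(1-\gamma^{-1}\log\theta)$, which is $\eta$-Hölder for every $\eta<1/\gamma$. The two estimates give the result in both cases. ∎

THEOREM 4.2. *The set of indices of acute cones in $\mathcal K(\mathbb R^3)$ is $[3,+\infty]$.*

*Proof.* We already know that the index is at least 3. Let $\gamma\ge1$ and $u=(0,0,1)$, and use the maximum norm. Put
$$p_l(y)=y_3+(1+2^{-l})|y_1|+2^{l\gamma}|y_2|,\qquad p=\inf_{l=0,1,\dots}p_l .$$
The function $p$ is upper semicontinuous. Near a point with $y_2\ne0$ it is the minimum of finitely many $p_l$. At a point with $y_2=0$ it coincides with its continuous minorant $y_3+|y_1|+|y_2|$. Thus $p$ is continuous and defines an acute cone. We show that the index is $2+\gamma$. Let $0<r\le1$.

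*Lower estimate.* Let $y^i$ run through the points of $\{0\}\times r^{1+\gamma}\mathbb Z\times r\mathbb Z$ in the unit ball, with nonincreasing third coordinate. There are at least $r^{-2-\gamma}$ of them. Put $z^i=y^i+(1,0,-1)-ru$.

For $i<j$ we have $y^i-y^j=(0,\tau,\xi)$ with $\xi\ge0$, and either $\xi\ge r$ or $|\tau|\ge r^{1+\gamma}$. Therefore $p(y^i-y^j)\ge0$ and
$$p(z^i-y^j)=\xi-r+\inf_l\,(2^{-l}+2^{l\gamma}|\tau|)\ge0 .$$
Here we used that $2^{-l}<r$ implies $2^{l\gamma}r^{1+\gamma}>r$. This is a chain in the ball of radius 3 with gains $r$, so the index is at least $2+\gamma$.

*Upper estimate.* Consider a chain in the unit ball with all gains at least $r$. For a term $i$ put $w=z^i-y^i$, and let $l^*$ be the least $l$ with $2^{-l}|w_1|\le r/2$. Since $p_{l^*}(w)\le p_l(w)+r/2$ for $l\ge l^*$, we can assign to $i$ a number $l\le l^*$ with $p_l(w)\le-r/2$. If $l\ge1$, then $|w_1|>2^lr/4$, and in particular $2^l<8/r$.

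Two terms $i<j$ with $l=0$ satisfy $r/2\le p_0(z^i-y^j)-p_0(z^i-y^i)\le4\|y^i-y^j\|$. So there are $O(r^{-3})$ such terms.

Now fix $l\ge1$ and the sign $\varsigma$ of $w_1$. Divide $\mathbb R^3$ into half-open boxes with sides $2^lr/4$, $2^{-l\gamma}r/4$ and $r/4$. Associate with the term $i$ the box containing
$$\big(y^i_1,\ y^i_2,\ y^i_3+\varsigma(1+2^{-l})y^i_1\big).$$
Suppose that $i<j$ have the same box. Then the first coordinate of $z^i-y^j$ also has sign $\varsigma$, and hence $p_l(z^i-y^j)<p_l(z^i-y^i)+r/2\le0$. This contradicts (3.1).

The number of boxes involved is $O(2^{l(\gamma-1)}r^{-3})=O(r^{-2-\gamma})$. So the chain has $O(r^{-2-\gamma}\log(8/r))$ terms, and Proposition 3.1(2) shows that the index is at most $2+\gamma$.

To obtain the value $+\infty$, replace $2^{l\gamma}$ by $2^{l^2}$. The lower estimate then holds for every $\gamma\ge1$, provided that $r\le2^{-\gamma}$. ∎

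Fractional indices also occur for finite unions of polyhedral cones. For $y\in\mathbb R^3$ let $\operatorname{med}y$ be the middle one of its coordinates in order of size, and put $\operatorname{osc}y=\max_iy_i-\min_iy_i$. Let $u=(1,1,1)$, and let $K_\varepsilon$ be defined by
$$p_\varepsilon(y)=\operatorname{med}y-\varepsilon\operatorname{osc}y=\min_{|S|=2}\ \min_{a,b}\Big(\max_{i\in S}y_i-\varepsilon(y_a-y_b)\Big),\qquad\varepsilon\ge0 .$$
Each $K_\varepsilon$ is a finite union of polyhedral convex cones having $u$ as an interior point. The majority cone $K_0$ has index 2 by Example 4.2.

A sequence of triples is *2-increasing* if each term exceeds every earlier term in at least two coordinates. Loh [8] asked for the maximal length $\Phi(n)$ of such a sequence in $\{1,\dots,n\}^3$. Put
$$\Theta=\limsup_{n\to\infty}\frac{\log\Phi(n)}{\log n}.$$
It is known that $\Phi(n)\ge n^{3/2}$ for perfect squares $n$. Gowers and Long [5] proved that $\Phi(n)\le n^{2-\delta}$ for some absolute constant $\delta>0$. Thus $3/2\le\Theta<2$.

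THEOREM 4.3. *We have $\operatorname{ind}(K_\varepsilon,u)\le\Theta$ for every $\varepsilon>0$, and $\operatorname{ind}(K_\varepsilon,u)\to\Theta$ as $\varepsilon\downarrow0$. In particular, $1<\operatorname{ind}(K_\varepsilon,u)<2$ for all small $\varepsilon>0$.*

*Proof.* We use the maximum norm, in which $p_\varepsilon$ has Lipschitz constant $\Lambda=1+2\varepsilon$.

Consider a chain in the unit ball with all gains at least $r$, and put $w=y^i-y^j$ for $i<j$. The second inequality in (3.1) gives $\|w\|\ge r/\Lambda$. The first gives $\operatorname{med}w\ge\varepsilon\operatorname{osc}w\ge0$, so that
$$\|w\|\le\operatorname{med}w+\operatorname{osc}w\le(1+1/\varepsilon)\operatorname{med}w .$$
Hence two coordinates of $w$ are at least $\delta=\varepsilon r/((1+\varepsilon)\Lambda)$. The coordinatewise integer parts of $-y^i/\delta$ therefore form a 2-increasing sequence, and the chain has at most $\Phi(\lceil2/\delta\rceil+2)$ terms. Proposition 3.1(2) gives the upper bound.

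For the lower bound we adapt the lexicographic product used in [5]. Let $n\ge2$, $N=\Phi(n)$, $\tau=1/(2n)$ and $0<\varepsilon\le1/(8n)$. Let $v^1,\dots,v^N$ be a 2-increasing sequence in $\{1,\dots,n\}^3$. Order the words $\pi\in\{1,\dots,N\}^J$ lexicographically, and put
$$y^\pi=-\sum_{l=1}^J\tau^lv^{\pi_l},\qquad z^\pi=y^\pi-\tau^Ju/4 .$$
These points lie in the unit ball. If $\pi<\pi'$ first differ at position $l$, then
$$w:=y^\pi-y^{\pi'}=\tau^l(v^{\pi'_l}-v^{\pi_l})+e,\qquad\|e\|\le\frac{(n-1)\tau^{l+1}}{1-\tau}\le\frac{\tau^l}2 .$$
So $\operatorname{med}w\ge\tau^l/2$ and $\operatorname{osc}w\le2n\tau^l$. This gives $p_\varepsilon(w)\ge\tau^J/4$.

We have obtained a chain of $N^J$ terms with gains $\tau^J/4$. Letting $J\to\infty$, we get $\operatorname{ind}(K_\varepsilon,u)\ge\log\Phi(n)/\log(2n)$. Hence $\liminf_{\varepsilon\downarrow0}\operatorname{ind}(K_\varepsilon,u)\ge\Theta$. ∎

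## 5. Vector Optimization at a Fixed Level

Let $X$ be a metric space, $Z$ a Banach space, $L\in\mathcal K(Z)$ and $v\in U(L)$. Given arbitrary mappings $F:X\to Y$ and $G:X\to Z$, we consider the problems
$$P_t:\qquad \text{W-Min}_K\,F(x)\quad\text{subject to}\quad G(x)\le_Ltv\qquad(t\in\mathbb R).$$
The problem studied in [11] is $P_0$. With $g=p_{v,L}\circ G$, the feasible set of $P_t$ is $X_t=\{g\le t\}$. A point $\bar x\in X_t$ is a *solution* of $P_t$ if no $x\in X_t$ satisfies $F(\bar x)-F(x)\in\operatorname{int}K$. Equivalently,
$$p(F(x)-F(\bar x))\ge0\quad\text{for all }x\in X_t .$$

Fix any $\nu<0$ and put $c=1-\nu$. For $h\in\mathcal H$, the scalar objective, the perturbation function and the dual function of [11] are
$$f_{\bar x}(x)=\max\big(p(F(x)-F(\bar x))-\nu,\,0\big)+1,\qquad\beta_{\bar x}(t)=\inf_{x\in X_t}f_{\bar x}(x),$$
$$q_{\bar x,t}(d)=\inf_{x\in X}h\big(f_{\bar x}(x),\,d\,(g(x)-t)^+\big),\qquad d\ge0 .$$
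Note that $f_{\bar x}\ge1$ and $f_{\bar x}(\bar x)=c$. A number $d$ is an *exact parameter* for a solution $\bar x$ of $P_t$ if $q_{\bar x,t}(d)=c$. Put
$$\rho_{\bar x}(x)=(c-f_{\bar x}(x))^+=\min\big((-p(F(x)-F(\bar x)))^+,\,|\nu|\big),$$
$$M(\bar x,t)=\sup_{g(x)>t}\frac{\rho_{\bar x}(x)}{(g(x)-t)^k},$$
where the supremum of the empty set is 0.

The next assertion is essentially known. Items (1) and (2) give [11, Theorem 8.2] for feasible $\bar x$ and $\nu<0$, and no lower bound for $F$ is needed. Item (3) is the usual equivalence of calmness and exactness (compare [1, 6, 12]).

PROPOSITION 5.1. *Let $\bar x\in X_t$ and $h\in\mathcal H$.*

1. *If $\bar x$ is not a solution of $P_t$, then $\sup_dq_{\bar x,t}(d)<c$.*
2. *If $\bar x$ is a solution and $\beta_{\bar x}$ is right-continuous at $t$, then $\sup_dq_{\bar x,t}(d)=c$.*
3. *If $\bar x$ is a solution and $h$ has order $k$, then an exact parameter exists if and only if $M(\bar x,t)<+\infty$. In this case every $d\ge C\,M(\bar x,t)^{1/k}$ is exact, where $C$ depends only on $h$ and $\nu$.*

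*Proof.* Since $h(a,0)=a$, we have $q_{\bar x,t}(d)\le\beta_{\bar x}(t)\le c$. The last inequality is strict exactly when $\bar x$ is not a solution. This proves (1).

(2) Given $\varepsilon>0$, choose $\delta>0$ such that $f_{\bar x}\ge c-\varepsilon$ on $X_{t+\delta}$. Then $q_{\bar x,t}(d)\ge\min(c-\varepsilon,h(1,d\delta))$, and $h(1,d\delta)\to+\infty$ as $d\to+\infty$.

(3) Put $\omega(s)=h(1,s)-1$. Only the points $x$ with $\rho=\rho_{\bar x}(x)>0$ matter. For such a point, $s=g(x)-t>0$ and $a=f_{\bar x}(x)=c-\rho\in[1,c)$. Exactness of $d$ means that
$$a\,\omega(ds/a)\ge\rho\quad\text{for all such }x. \tag{5.1}$$
Choose $A\ge1$ with $\omega(A)\ge c$. By (2.1) and monotonicity, $\omega(\tau)\ge\min(c,c_1(\tau/A)^k)$ for all $\tau\ge0$. Hence (5.1) holds whenever $d\ge cA(M(\bar x,t)/c_1)^{1/k}$.

Conversely, let (5.1) hold for some $d$. If $ds\le1$, then $\rho\le cc_2(ds)^k$. If $ds>1$, then $\rho\le c\le c(ds)^k$. Thus $M(\bar x,t)<+\infty$. ∎

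## 6. Zero Duality Gap

THEOREM 6.1. *Assume that one of the following conditions holds:*

*(a) $Y$ is separable and $p$ is uniformly continuous;*

*(b) $Y$ is finite-dimensional and $F$ is bounded on each set $X_t$.*

*Then there is a countable set $E\subset\mathbb R$ such that for all $t\notin E$, $h\in\mathcal H$, $\nu<0$ and $\bar x\in X_t$,*
$$\bar x\text{ is a solution of }P_t\iff\sup_{d\ge0}q_{\bar x,t}(d)=1-\nu .$$

*Proof.* Let $E$ consist of those $t$ for which there are a solution $\bar x_t$ of $P_t$ and a number $\varepsilon_t>0$ with
$$\inf_{x\in X_{t'}}p(F(x)-F(\bar x_t))<-\varepsilon_t\quad\text{for all }t'>t .$$
If $t\notin E$, then $\beta_{\bar x}$ is right-continuous at $t$ for every solution $\bar x$, and Proposition 5.1 gives the equivalence.

Suppose that $E$ is uncountable. Then it has an uncountable subset $E'\subset(-\infty,T]$ on which $\varepsilon_t\ge\varepsilon>0$. Under either condition, $p$ is uniformly continuous on $F(X_T)-F(X_T)$. By separability, there are $t<t'$ in $E'$ with $F(\bar x_t)$ and $F(\bar x_{t'})$ so close that
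$$|p(F(x)-F(\bar x_t))-p(F(x)-F(\bar x_{t'}))|<\varepsilon\quad\text{for all }x\in X_T .$$
Some $x\in X_{t'}$ then satisfies $p(F(x)-F(\bar x_{t'}))<0$. This is impossible, because $\bar x_{t'}$ solves $P_{t'}$. ∎

## 7. Exact Scalar Duality

Call a level $t$ *exceptional* if some solution of $P_t$ has no exact parameter. Call a problem *compact* if $X$ is compact, $F$ and $G$ are continuous, $Z=\mathbb R$, $L=\mathbb R_+$ and $v=1$. In a compact problem every $\beta_{\bar x}$ is right-continuous, so there is no duality gap at any level.

THEOREM 7.1. *Let $Y$ be a Banach space, $K\in\mathcal K(Y)$, $u\in U(K)$ and $\nu<0$. Let $h\in\mathcal H$ have order $k$, and let $0<\sigma\le1$. The following assertions are equivalent.*

*(i) $V_{\sigma/k}(K,u)<+\infty$.*

*(ii) For every problem in which $F$ is bounded on each $X_t$, there is a set $E$ with $\operatorname{mes}_\sigma E=0$ and the following property. For each $t\notin E$ there is $d(t)\ge0$ such that, for all $\bar x\in X_t$,*
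$$\bar x\text{ is a solution of }P_t\iff q_{\bar x,t}(d(t))=1-\nu .$$

*(iii) For every compact problem, the set of exceptional levels has zero measure $\operatorname{mes}_\sigma$.*

*If $\sigma=1$ and (i) fails, then there is a compact problem for which every $t\in[0,1)$ is exceptional.*

*Proof.* Put $\alpha=\sigma/k$. The implication (ii) ⟹ (iii) is clear.

**(i) ⟹ (ii).** We follow the covering argument familiar from the differentiation of monotone functions. Let $M(t)$ be the supremum of $M(\bar x,t)$ over all solutions $\bar x$ of $P_t$. Fix $T\in\mathbb R$ and $\lambda\ge|\nu|$, and let $R$ bound $\|F\|$ on $X_{T+1}$. We claim that
$$\operatorname{cont}_\sigma\{t\le T:M(t)>\lambda\}\le5^\sigma R^\alpha V_\alpha\,\lambda^{-\alpha}. \tag{7.1}$$

For each $t$ in this set, choose a solution $\bar x_t$ of $P_t$ and a point $x_t$ such that
$$s_t=g(x_t)-t>0,\qquad\lambda s_t^k<\rho_{\bar x_t}(x_t).$$
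Since $\rho_{\bar x_t}\le|\nu|$, we have $s_t<1$. Apply the covering lemma to the intervals $[t,t+s_t]$. Consider finitely many of the selected intervals, with left end-points $t_1<\dots<t_N$.

These intervals are disjoint. So for $i<j$ both $\bar x_{t_i}$ and $x_{t_i}$ are feasible for $P_{t_j}$. Since $\bar x_{t_j}$ solves $P_{t_j}$, the pairs $y^i=F(\bar x_{t_i})$, $z^i=F(x_{t_i})$ form a chain. It lies in the ball of radius $R$, and by (3.2)
$$\sum_is_{t_i}^\sigma\le\lambda^{-\alpha}\sum_i\min(r_i,|\nu|)^\alpha\le\lambda^{-\alpha}R^\alpha V_\alpha . \tag{7.2}$$
This proves (7.1).

Letting $\lambda\to\infty$ and then $T\to\infty$, we see that $E=\{t:M(t)=+\infty\}$ has zero measure. For $t\notin E$, put $d(t)=C\,M(t)^{1/k}$ and apply items (1) and (3) of Proposition 5.1.

**(iii) ⟹ (i).** Assume that $V_\alpha=+\infty$. We nest small copies of chains inside one another, in the spirit of Whitney's example [13].

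*Step 1. Chains and scales.* Put $\varepsilon_1=1$. Given $\varepsilon_m$, use Proposition 3.1(3) to choose a strict chain $(y^{m,i},z^{m,i})_{i=1}^{N_m}$ in the unit ball, with gains $r_{m,i}$, such that
$$S_m=\sum_ir_{m,i}^\alpha\ge(m/\varepsilon_m)^\alpha . \tag{7.3}$$
The weights $w_{m,i}=r_{m,i}^\alpha/S_m$ have sum 1 and do not exceed $B^\alpha/S_m$. Taking $S_m$ large, we may assume that $w_{m,i}\le1/2$. If $\sigma<1$, we may also assume that $w_{m,i}^{1/\sigma}\le w_{m,i}/2$.

By continuity of $p$, there is $\varepsilon_{m+1}\in(0,\varepsilon_m/2]$ such that, whenever $\|e\|\le4\varepsilon_{m+1}$,
$$p\big(\varepsilon_m(y^{m,i}-y^{m,j})+e\big)>0,\qquad p\big(\varepsilon_m(z^{m,i}-y^{m,j})+e\big)>0\qquad(i<j), \tag{7.4}$$
$$p\big(\varepsilon_m(z^{m,i}-y^{m,i})+e\big)\le-\varepsilon_mr_{m,i}/2\qquad\text{for all }i. \tag{7.5}$$
Note that $\sum_{l>m}\varepsilon_l\le2\varepsilon_{m+1}$.

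*Step 2. The problem.* Let $\Omega=\prod_m\{1,\dots,N_m\}$. A *word* is an initial segment $\pi=\xi|m$ of some $\xi\in\Omega$. We define closed intervals $I_\pi$, starting from $I_\emptyset=[0,1]$.

If $\pi$ has length $m-1$, divide $I_\pi$ from left to right into *slots* of lengths $w_{m,i}|I_\pi|$, $i=1,\dots,N_m$. Let $I_{\pi i}$ be the interval of length $w_{m,i}^{1/\sigma}|I_\pi|$ that is concentric with the $i$th slot. Denote the right end-point of $I_\pi$ by $b_\pi$, and the common point of the intervals $I_{\xi|m}$ by $t(\xi)$.

For $\xi\in\Omega$ and a word $\pi$ of length $m\ge1$, put
$$y(\xi)=\sum_{l\ge1}\varepsilon_ly^{l,\xi_l},\qquad z(\pi)=\sum_{l<m}\varepsilon_ly^{l,\pi_l}+\varepsilon_mz^{m,\pi_m}.$$
Let $X\subset Y\times[0,1]$ consist of all points $(y(\xi),t(\xi))$ and all points $(z(\pi),b_\pi)$.

The points of the first kind form a continuous image of $\Omega$. There are finitely many words of each length, and the distance from $(z(\pi),b_\pi)$ to that image tends to zero as the length grows. Hence $X$ is compact. Let $F$ and $G=g$ be the two coordinate projections.

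*Step 3. Solutions.* Call $\xi$ *admissible* if $t(\xi)<b_{\xi|m}$ for all $m$. We show that in this case $\bar x=(y(\xi),t(\xi))$ solves $P_t$ with $t=t(\xi)$.

Let $x\ne\bar x$ be feasible. It comes either from a sequence $\xi'\ne\xi$ or from a word $\pi$. In the second case, admissibility shows that $\pi$ is not an initial segment of $\xi$. So in both cases there is a first position $m$ at which the letter $i$ of this sequence or word differs from $j=\xi_m$.

If $i>j$, then $g(x)\ge b_{\xi|m}>t$, which contradicts feasibility. Hence $i<j$. Then $F(x)-F(\bar x)$ has one of the two forms in (7.4), and so $p(F(x)-F(\bar x))>0$.

*Step 4. Failure of exactness.* For the same $\bar x$, put $x_m=(z(\xi|m),b_{\xi|m})$ and $i=\xi_m$. By (7.3),
$$0<(g(x_m)-t)^k\le w_{m,i}^{1/\alpha}=r_{m,i}S_m^{-1/\alpha}\le\varepsilon_mr_{m,i}/m .$$
By (7.5), $\rho_{\bar x}(x_m)\ge\varepsilon_mr_{m,i}/2$ for all $m$ with $\varepsilon_mB\le2|\nu|$. Thus $M(\bar x,t)=+\infty$. By Proposition 5.1(3), the level $t(\xi)$ is exceptional.

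*Step 5. The size of the exceptional set.* Let $\sigma=1$. Then the intervals coincide with their slots, and the half-open intervals of each generation partition $[0,1)$. So every $t\in[0,1)$ equals $t(\xi)$ for an admissible $\xi$.

Let $\sigma<1$. Then each $I_{\pi i}$ lies in the interior of its slot, so every $\xi$ is admissible. Let $\mu$ be the image under $\xi\mapsto t(\xi)$ of the product of the probability vectors $(w_{m,i})_i$. It has no atoms, and $\mu(I_\pi)=|I_\pi|^\sigma$.

Take an interval $J$ containing at least two points of $t(\Omega)$. Let $\pi$, of length $m-1$, be the longest word with $J\cap t(\Omega)\subset I_\pi$. Then $J$ meets at least two of the intervals $I_{\pi i}$. Whenever it meets $I_{\pi i}$, it therefore covers at least a quarter of the $i$th slot. Summing over these $i$, we obtain
$$\mu(J)\le|I_\pi|^\sigma\sum_iw_{m,i}\le|I_\pi|^\sigma\min\big(1,\,4|J|/|I_\pi|\big)\le(4|J|)^\sigma .$$
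All other intervals have $\mu(J)=0$. Hence $\operatorname{cont}_\sigma t(\Omega)\ge4^{-\sigma}$, and (iii) fails. ∎

COROLLARY 7.1. *Let $h$ have order $k$, and put $\gamma=\operatorname{ind}(K,u)$.*

1. *If $k\gamma<1$ and $F$ is bounded on each $X_t$, then the set of exceptional levels has Hausdorff dimension at most $k\gamma$. For every $\sigma<k\gamma$, some compact problem has an exceptional set of dimension at least $\sigma$.*
2. *If $k\gamma>1$, then for some compact problem all levels in $[0,1)$ are exceptional.*
3. *The classical penalty is exact at almost every level of every compact problem if and only if $V_1(K,u)<+\infty$.*

*Proof.* Combine Theorem 7.1 with Proposition 3.1(1). ∎

By Theorems 4.1 and 4.2, the critical order $1/\gamma$ takes every value in $[0,1]$ when $Y=\mathbb R^3$. Theorem 4.1 also shows that, for each positive critical order, a penalty of exactly that order succeeds for some cones and fails for others. So condition (i) cannot be expressed through the index alone.

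For the cones of Proposition 3.2, including all coalition rules, the boundedness of $F$ can be dropped.

COROLLARY 7.2. *Let $K$ satisfy the assumptions of Proposition 3.2. Let $0<\sigma\le1$, let $h$ have order $k\le\sigma/m$, and let $F$ and $G$ be arbitrary. Then for all $t$ outside a set of zero measure $\operatorname{mes}_\sigma$, and for every $R>0$, the solutions of $P_t$ with $\|F(\bar x)\|\le R$ have a common exact parameter.*

*Proof.* For each integer $R\ge|\nu|$, repeat the proof of (i) ⟹ (ii) using only these solutions in the definition of $M(t)$. Since $\alpha\ge m$, Proposition 3.2 bounds the sum $\sum_i\min(r_i,|\nu|)^\alpha$ in (7.2) with no restriction on the points $z^i$. Then take the union of the resulting null sets. ∎

*Remark 7.1.* The results concern weak minimality. Theorem 7.1 decides the question for every cone in $\mathcal K(Y)$, but we have no closed formula for the index of a general cone. By Theorem 4.3, such a formula for finite unions of polyhedral cones in $\mathbb R^3$ would determine the exponent $\Theta$ in Loh's problem.

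## References

1. Burke, J.V. (1991), Calmness and exact penalization, *SIAM Journal on Control and Optimization*, 29, 493–497.
2. Clarke, F.H. (1976), A new approach to Lagrange multipliers, *Mathematics of Operations Research*, 1, 165–174.
3. Dolgopolik, M.V. (2016), A unifying theory of exactness of linear penalty functions, *Optimization*, 65, 1167–1202.
4. Gerth, C. and Weidner, P. (1990), Nonconvex separation theorems and some applications in vector optimization, *Journal of Optimization Theory and Applications*, 67, 297–320.
5. Gowers, W.T. and Long, J. (2021), The length of an $s$-increasing sequence of $r$-tuples, *Combinatorics, Probability and Computing*, 30, 686–721; arXiv:1609.08688.
6. Huang, X.X., Teo, K.L. and Yang, X.Q. (2006), Calmness and exact penalization in vector optimization with cone constraints, *Computational Optimization and Applications*, 35, 47–67.
7. Huang, X.X. and Yang, X.Q. (2002), Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization, *SIAM Journal on Optimization*, 13, 675–692.
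8. Loh, P.-S. (2015), Directed paths: from Ramsey to Ruzsa and Szemerédi, arXiv:1505.07312.
9. Mattila, P. (1995), *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge.
10. Peng, J.-W., Kasimbeyli, R., Flores-Bazán, F. and Yao, J.-C. (2026), Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.
11. Rubinov, A.M. and Gasimov, R.N. (2004), Scalarization and nonlinear scalar duality for vector optimization with preferences that are not necessarily a pre-order relation, *Journal of Global Optimization*, 29, 455–477.
12. Rubinov, A.M. and Yang, X.Q. (2003), *Lagrange-type Functions in Constrained Non-convex Optimization*, Kluwer Academic Publishers, Dordrecht.
13. Whitney, H. (1935), A function not constant on a connected set of critical points, *Duke Mathematical Journal*, 1, 514–517.
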